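# A short proof of order optimality for Lavrentiev regularization under a center-type Lipschitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George (2014) gave an order optimal error bound for Lavrentiev regularization of a nonlinear monotone equation, with the parameter chosen by Tautenhahn's discrepancy principle. Their setting involves a center-type Lipschitz condition, a general source condition and an initial guess sufficiently close to the solution. We give a short, self-contained proof of their theorem in this setting. A single comparison of resolvents reduces it to a linear calculation. The argument also lowers the constant, relaxes the closeness requirement and removes one hypothesis on the derivative.

*Mathematics Subject Classification:* 47A52, 65J15, 65J20.

*Keywords:* Lavrentiev regularization, monotone operator, discrepancy principle, source condition.

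## 1. Introduction

Let $X$ be a real Hilbert space, and write $U(x,r)$ for the open ball of radius $r$ about $x$. We study the ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $F:D(F)\subseteq X\to X$ is monotone, that is,
$$\langle F(x_1)-F(x_2),x_1-x_2\rangle\ge0,\qquad x_1,x_2\in D(F). \tag{1.2}$$
Let $\hat x$ solve (1.1), and let $y^\delta\in X$ satisfy $\|y-y^\delta\|\le\delta$, where $\delta>0$. Given an initial guess $x_0$ and $\alpha>0$, Lavrentiev's method approximates $\hat x$ by the solution $x_\alpha^\delta$ of
$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.3}$$

Tautenhahn [7] chose $\alpha$ from the equation
$$\big\|\alpha\,(F'(x_\alpha^\delta)+\alpha I)^{-1}[F(x_\alpha^\delta)-y^\delta]\big\|=c\delta \tag{1.4}$$
and obtained error bounds under Hölder source conditions. Mahale and Nair [3] treated general source conditions. Argyros and George [1, Theorem 3.9] then worked with a nonlinearity condition and a source condition that are both centered at $x_0$. Their proof rests on nine preparatory results, which compare $x_\alpha^\delta$ with noise-free regularized solutions at two parameter values.

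Our aim is a simpler proof of that theorem. We work only at the selected point $x_\alpha^\delta$. It solves exactly a *linear* Lavrentiev equation, whose operator $G$ is the mean of $F'$ between $\hat x$ and $x_\alpha^\delta$. Under the assumptions of [1], the resolvents of $G$, $F'(x_0)$ and $F'(x_\alpha^\delta)$ are comparable on every vector, and the rest of the proof is linear. No noise-free regularized solutions or Taylor remainders are needed.

Several ingredients are known. For linear equations, (1.4) is the rule of Raus (see [4]), and bounds of the type in Theorem 3.1 are due to Plato and Hämarik [6] (see [5, Example 3.2]). Splitting the proof according to whether $\alpha$ lies above or below a reference parameter is the usual strategy, also followed in [1]. Mean value operators are a standard tool (cf. [7]), and Boţ and Hofmann [2, Section 5] relate the nonlinear error to the bias of the problem linearized at $\hat x$. Our contribution is to carry the entire a posteriori argument, including the rule (1.4), over to the single operator $G$. None of these earlier results is used in our proofs.

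Section 2 contains the assumptions and the resolvent comparison. The error bounds are proved in Section 3, and Section 4 gives an example.

## 2. Basic assumptions and preliminary results

Throughout, $A_0:=F'(x_0)$.

**Assumption 2.1.**

1. For some $r>0$, the operator $F$ is defined and Fréchet differentiable on $U(x_0,r)$, and $\hat x\in U(x_0,r)$.
2. There is $K_0>0$ such that each $u\in U(x_0,r)$ and $v\in X$ admit an element $\phi(x_0,u,v)\in X$ with
$$[A_0-F'(u)]v=F'(u)\phi(x_0,u,v),\qquad \|\phi(x_0,u,v)\|\le K_0\|u-x_0\|\,\|v\|.$$

These conditions correspond to parts (1) and (2) of [1, Assumption 2.1]. We do not need part (3), which requires
$$\|(F'(u)+\alpha I)^{-1}F'(u+\theta(x_0-u))\|\le1,\qquad 0\le\theta\le1. \tag{2.1}$$
Part (4) is automatic, since differentiating (1.2) shows that each $F'(u)$ is monotone.

**Assumption 2.2.** There are $a\ge\|A_0\|$ and a continuous, strictly increasing function $\varphi:(0,a]\to(0,\infty)$ such that

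1. $\varphi(\lambda)\to0$ as $\lambda\to0$;
2. $t\varphi(\lambda)/(\lambda+t)\le\varphi(t)$ for all $\lambda,t\in(0,a]$;
3. $\hat x-x_0=\varphi(A_0)v$ for some $v$ with $\|v\|\le1$.

This is [1, Assumption 2.3]. We read $\varphi(A_0)$ through the spectral calculus, with $A_0$ self-adjoint and $\varphi(0)=0$. The spectral theorem then gives
$$\|t(A_0+tI)^{-1}(\hat x-x_0)\|\le\varphi(t),\qquad 0<t\le a. \tag{2.2}$$
This is estimate (3.2) of [1], and it is all that we use of parts 2 and 3. Any other reading of $\varphi(A_0)$ that yields (2.2) is therefore covered as well.

For a bounded monotone linear operator $M$ and $t>0$, the operator $M+tI$ is invertible by the Lax–Milgram lemma. Put
$$R_t^M:=t(M+tI)^{-1}.$$
The following facts are standard (see, for example, [5]).

**Lemma 2.3.** *We have $\|R_t^M\|\le1$ and $\|(M+tI)^{-1}M\|\le1$. For each $v\in X$, the function $t\mapsto\|R_t^Mv\|$ is nondecreasing.*

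*Proof.* The two bounds follow from $\|(M+tI)v\|^2\ge\|Mv\|^2+t^2\|v\|^2$, since $M$ commutes with its resolvent. For $t\le s$ we have
$$R_t^M=\Big[\tfrac ts I+\big(1-\tfrac ts\big)R_t^M\Big]R_s^M,$$
and the bracket has norm at most $1$. ∎

The next proposition is the only place where Assumption 2.1(2) is used.

**Proposition 2.4.** *Let Assumption 2.1 hold, and let $x\in U(x_0,r)$ satisfy*
$$K_0\max\{\|x-x_0\|,\|\hat x-x_0\|\}\le q<\tfrac12 .$$
*Then there is a bounded monotone linear operator $G$ such that $F(x)-F(\hat x)=G(x-\hat x)$ and*
$$\|R_t^Mv\|\le\frac1{1-2q}\,\|R_t^Nv\| \tag{2.3}$$
*for all $M,N\in\{A_0,F'(x),G\}$, $t>0$ and $v\in X$.*

*Proof.* Fix $t>0$ and put $T=(A_0+tI)^{-1}$. For $u$ on the segment $[\hat x,x]$ we have $K_0\|u-x_0\|\le q$. Assumption 2.1(2) and the bound $\|TA_0\|\le1$ give
$$\|T(F'(u)-A_0)\|\le q\|TF'(u)\|\le q\big(1+\|T(F'(u)-A_0)\|\big).$$
Hence
$$\|T(F'(u)-A_0)\|\le\varepsilon:=\frac q{1-q}<1. \tag{2.4}$$
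In particular, $F'$ is bounded on the segment. Define
$$Gv:=\int_0^1F'(\hat x+s(x-\hat x))\,v\,ds .$$
The integral exists because the integrand is bounded and is a pointwise limit of continuous difference quotients. The operator $G$ is bounded and monotone, and $F(x)-F(\hat x)=G(x-\hat x)$ by the fundamental theorem of calculus.

By (2.4) and its average over the segment, $\|T(M-A_0)\|\le\varepsilon$ for each $M\in\{A_0,F'(x),G\}$. The identity $R_t^{A_0}=[I+T(M-A_0)]R_t^M$, applied to $M$ and to $N$, now yields
$$(1-\varepsilon)\|R_t^Mv\|\le\|R_t^{A_0}v\|\le(1+\varepsilon)\|R_t^Nv\|.$$
Since $(1+\varepsilon)/(1-\varepsilon)=1/(1-2q)$, this is (2.3). ∎

## 3. Error estimates

In this section $\alpha>0$ and $x_\alpha^\delta\in U(x_0,r)$ are **any** pair satisfying (1.3) and (1.4). The inclusion in the ball is also required in [1], where it is secured by the condition $r>\delta/\alpha+\|\hat x-x_0\|$ of Remark 2.6. That condition implies the inclusion by (3.2) below. The further hypothesis $\|F(x_0)-y^\delta\|\ge c\delta$ of [1] serves to guarantee that (1.4) has a solution, and our estimates do not use it.

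Put
$$\kappa:=K_0\|\hat x-x_0\|,\qquad L:=\Big(1-\frac{4\kappa}{\sqrt3}\Big)^{-1}.$$

### 3.1. A posteriori parameter choice

We first bound the error without a source condition.

**Theorem 3.1.** *Let Assumption 2.1 hold, with $c\ge2$ and $\kappa<\sqrt3/4$. Then, for every $t>0$,*
$$\|x_\alpha^\delta-\hat x\|\le L(1+L)\max\Big\{\|R_t^{A_0}(\hat x-x_0)\|,\ \frac{(c+1)\delta}{t}\Big\}.$$

*Proof.* Write $x=x_\alpha^\delta$, $A=F'(x)$ and
$$e=x-\hat x,\qquad w=\hat x-x_0,\qquad z=x-x_0=e+w,\qquad n=y^\delta-y .$$
Equations (1.3) and (1.4) become
$$F(x)-F(\hat x)=n-\alpha z,\qquad \alpha\|R_\alpha^Az\|=c\delta. \tag{3.1}$$

*Reduction to a linear equation.* By (1.2) and (3.1), $\langle z,e\rangle\le\delta\|e\|/\alpha$. Therefore
$$\|z\|^2=\|w\|^2+2\langle z,e\rangle-\|e\|^2\le\|w\|^2+(\delta/\alpha)^2. \tag{3.2}$$
The second equation in (3.1) gives $\delta/\alpha\le\|z\|/c\le\|z\|/2$, so $\|z\|\le2\|w\|/\sqrt3$. Thus Proposition 2.4 applies with $q=2\kappa/\sqrt3$, and the constant in (2.3) is $L$.

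Write $R_s=R_s^G$. Since $Ge=n-\alpha z$ and $e=z-w$, we have $(G+sI)e=n-sw-(\alpha-s)z$ for all $s>0$. That is,
$$e=\frac1sR_sn-R_sw-\frac{\alpha-s}{s}R_sz. \tag{3.3}$$
Put $b=\|R_t^{A_0}w\|$. By (2.3), $\|R_tw\|\le Lb$.

*Case $t\le\alpha$.* Lemma 2.3, (2.3) and (3.1) give
$$\|R_tz\|\le\|R_\alpha z\|\le L\|R_\alpha^Az\|=Lc\delta/\alpha .$$
Taking $s=t$ in (3.3), we obtain
$$\|e\|\le\frac\delta t+Lb+\frac{Lc\delta}t\le L\Big(b+\frac{(c+1)\delta}t\Big).$$
This suffices because $2L\le L(1+L)$.

*Case $t>\alpha$.* Taking $s=\alpha$ in (3.3) gives $e=\alpha^{-1}R_\alpha n-R_\alpha w$. Since $\alpha^{-1}GR_\alpha=I-R_\alpha$, it follows that
$$\alpha z=n-Ge=R_\alpha n+GR_\alpha w .$$
Apply $R_\alpha^A$, and use (3.1), (2.3) and $\|R_\alpha G\|\le\alpha$:
$$c\delta\le\delta+L\|R_\alpha GR_\alpha w\|\le\delta+L\alpha\|R_\alpha w\|.$$
As $c\ge2$, we get $\delta/\alpha\le L\|R_\alpha w\|$. Hence, by Lemma 2.3,
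$$\|e\|\le\frac\delta\alpha+\|R_\alpha w\|\le(1+L)\|R_\alpha w\|\le(1+L)\|R_tw\|\le L(1+L)\,b. \qquad ∎$$

### 3.2. The order optimal bound

Let $\psi(\lambda):=\lambda\varphi^{-1}(\lambda)$. This is an increasing bijection of $(0,\varphi(a)]$ onto $(0,a\varphi(a)]$, and $\psi(\varphi(t))=t\varphi(t)$. For $c>2$ and $\kappa<2/9$, the constants of [1] are
$$C=\frac{1+2\kappa}{1-\frac92\kappa},\qquad \xi=\frac{c-2}{1+\frac{2c-1}{c-1}\kappa},\qquad \beta=(c+2)\Big(1+\frac{4c-3}{c-1}\kappa\Big),$$
$$\wp=\frac1\xi+\frac1{1-4\kappa}+C,\qquad \eta=\max\{\xi,\beta\}.$$

We can now prove the main result. Its second part is [1, Theorem 3.9]. In each part, the restriction on $\delta$ says only that the right-hand side is defined.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\alpha>0$ and $x_\alpha^\delta\in U(x_0,r)$ satisfy (1.3) and (1.4).*

1. *If $c\ge2$, $\kappa<\sqrt3/4$ and $(c+1)\delta\le a\varphi(a)$, then*
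$$\|x_\alpha^\delta-\hat x\|\le L(1+L)\,\psi^{-1}\big((c+1)\delta\big).$$
2. *In particular, if $c>2$, $9\kappa<2$ and $\eta\delta\le a\varphi(a)$, then*
$$\|x_\alpha^\delta-\hat x\|\le\wp\,\psi^{-1}(\eta\delta).$$

*Proof.* (1) Choose $t\in(0,a]$ with $t\varphi(t)=(c+1)\delta$. By (2.2), the maximum in Theorem 3.1 equals $\varphi(t)=\psi^{-1}((c+1)\delta)$.

(2) Since $\eta\ge\beta>c+1$ and $2/9<\sqrt3/4$, part (1) applies, and it remains to check that $L+L^2\le\wp$. From $4/\sqrt3<5/2$ we get
$$L\le(1-\tfrac52\kappa)^{-1}\le(1-4\kappa)^{-1}.$$
Moreover, for $\kappa<2/9$,
$$(1+2\kappa)(1-\tfrac52\kappa)^2\ge(1-2\kappa)(1-\tfrac52\kappa)\ge1-\tfrac92\kappa ,$$
so $L^2\le C$. Thus $L+L^2\le\wp-1/\xi<\wp$. ∎

**Remark 3.3.** The constant $\wp$ is unbounded as $c\downarrow2$ or $\kappa\uparrow2/9$, whereas $L(1+L)$ stays bounded in both limits. Also, the last step in the proof of [1, Lemma 3.6] omits a factor $\mu\ge1$. Restoring it would replace $\xi$ by $\xi/\mu$ and enlarge $\wp$. Theorem 3.2 shows that the bound holds with the constants as printed.

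## 4. An example

The following ill-posed problem satisfies our assumptions but violates (2.1).

**Example 4.1.** Let $X=\ell^2$, $x_0=0$, $r=1$ and
$$F(x)=\Big(\frac{\exp(x_k)-1}{k}\Big)_{k\ge1}.$$
This operator is monotone and Fréchet differentiable on $X$, with $F'(u)v=(\exp(u_k)v_k/k)_k$. Equation (1.1) is ill-posed, since adding half of the $k$-th unit vector to $\hat x$ changes $F(\hat x)$ by $O(1/k)$.

Assumption 2.1(2) holds with $K_0=2$ and
$$\phi(0,u,v)=\big((\exp(-u_k)-1)v_k\big)_k,$$
because $|\exp(-s)-1|\le2|s|$ for $|s|\le1$. On the other hand, if $u_1<0$ and $0<\alpha<1-\exp(u_1)$, then
$$\|(F'(u)+\alpha I)^{-1}A_0\|\ge\frac1{\exp(u_1)+\alpha}>1,$$
so (2.1) fails for $\theta=1$.

Take $\hat x=(v_k/k)_k$ with $\|v\|\le1/5$. Then $\kappa\le2/5<\sqrt3/4$, and Assumption 2.2 holds with $a=1$ and $\varphi(\lambda)=\lambda$. For $c\ge2$, the argument at (3.2) places every solution of (1.3) and (1.4) in $U(0,1)$. Theorem 3.2(1) therefore gives
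$$\|x_\alpha^\delta-\hat x\|\le L(1+L)\sqrt{(c+1)\delta}\qquad\text{whenever }(c+1)\delta\le1 .$$
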